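# Proving Sharp Guarantees for Four Group Steiner Tree Algorithms with One Inequality and One Star

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a connected undirected graph with nonnegative vertex and edge weights, a *group Steiner tree* is a lightest tree that meets each of $k\ge 2$ given vertex groups. Sun et al. showed that their algorithms exIhlerA, FastAPP and ImprovAPP have the sharp approximation guarantee $k-1$, and that their algorithm PartialOPT has the sharp guarantee $k-h+1$ for each integer $h\in[2,k]$. Their analysis consists of four proofs and two families of examples. We replace it with one two-paragraph proof. Each algorithm merges pieces, and a piece never outweighs a tree that meets the groups assigned to it. Applying this inequality to an optimal tree gives all four guarantees. Applying it to subtrees of a star gives their sharpness, without working out which pieces are built. The star works for every balance between vertex and edge weights and every way of breaking ties, with the order of the groups taken as part of the input.

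## 1 INTRODUCTION

A *group Steiner tree* connects at least one member of each of $k$ vertex groups at the least total cost. Such trees are used in circuit design [10], keyword search [4] and team formation [9]. In team formation, for example, a group consists of the people who have a certain skill. Vertex weights then model salaries, and edge weights model the difficulty of working together.

For graphs with only edge weights, Ihler [8] gave a $(k-1)$-approximation algorithm and an extension that spends more time to obtain a better ratio. Sun et al. [11] treat graphs with both kinds of weights. Their main theoretical result determines the worst-case ratios of four algorithms. The ratio is $k-1$ for exIhlerA, FastAPP and ImprovAPP (their Theorems 3–5), and $k-h+1$ for PartialOPT (their Theorem 6).

The existing proofs [12, Sections 5–8] are elementary, but they take the algorithms one at a time. The upper bound for PartialOPT rests on the theorem for exIhlerA, applied to an auxiliary instance. Its sharpness needs a second graph, with two roots and two perturbation parameters, on which the algorithm is traced from both roots.

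This note contributes the following.

- We prove Theorems 3–6 of [11] together, including sharpness (Section 4). Both halves of the proof use one inequality, which is read off from the definitions of the algorithms (Section 3).
- We remove the auxiliary instance, the dependence of one theorem on another, the second graph, and the tracing of runs.
- We obtain sharpness for every regulating weight $\lambda\in[0,1]$ and every tie-breaking rule. The examples in [12] fix $\lambda$, and the one for PartialOPT depends on how a tie is broken.

The idea of comparing each piece with the optimum is not ours, and our star is a reweighting of one in [12]. What we add is a more economical argument. Section 5 gives the credits in detail. The supplement proves the two remaining theorems of [11].

## 2 PROBLEM FORMULATION

Let $G(V,E,w,c)$ be a connected undirected graph with vertex weights $w\ge0$ and edge weights $c\ge0$. Fix $\lambda\in[0,1]$. The *weight* of a subgraph $H$ is

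$$c_\lambda(H)=(1-\lambda)\sum_{v\in V(H)}w(v)+\lambda\sum_{e\in E(H)}c(e).\tag{1}$$

Since all terms are nonnegative, a subgraph of $H$ is no heavier than $H$, and a union is no heavier than the sum of its parts.

A *group* is a nonempty subset of $V$, and groups may overlap. A subgraph *meets* a family of groups if it contains a vertex of each.

**Problem 1 (Vertex- and Edge-Weighted Group Steiner Tree [4, 11]).** *The input is $G$, $\lambda$ and a family $\Gamma$ of $k\ge2$ groups. Call a tree in $G$ feasible if it meets $\Gamma$. Find a feasible tree of minimum weight.*

We write $\mathrm{OPT}$ for this minimum. An algorithm has *guarantee* $\rho$ if its output $\Theta$ is always feasible and satisfies $c_\lambda(\Theta)\le\rho\cdot\mathrm{OPT}$. The guarantee is *sharp* if no smaller number is a guarantee. PartialOPT refers to the "first" groups of $\Gamma$, so the order of the groups is part of the input, as it is in the example of [12].

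## 3 FOUR APPROXIMATION ALGORITHMS

This section restates Algorithms 3–6 of [11] in a common vocabulary. The algorithms are unchanged, and only their data structures are omitted.

Each algorithm selects a smallest group, which we call $g_1$. The other groups are $g_2,\dots,g_k$, in input order. The vertices of $g_1$ are the *roots*. For each root $r$, the algorithm determines some trees, which we call the *pieces* of $r$. Let $U_r$ be their union. For the analysis, we label each piece $P$ of $r$ with a family

$$D(P)\subseteq\Gamma\cup\{\{r\}\},$$

called its *demand*.

The algorithm chooses one root $r$ and returns the result of *finishing* $U_r$. Finishing takes a minimum spanning tree (MST) of the subgraph of $G$ induced by the vertices of $U_r$. In ImprovAPP and PartialOPT, it then deletes, one at a time, leaves that are not needed for feasibility.

Let $LWP(v,g)$ be a lightest path that contains the vertex $v$ and a vertex of $g$. It may be a single vertex. Every tree that meets $\{\{v\},g\}$ contains a path from $v$ to $g$. Hence $LWP(v,g)$ is also a lightest tree that meets $\{\{v\},g\}$.

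### 3.1 Three $(k-1)$-approximation algorithms

In these algorithms, a root $r$ has one piece for each $j=2,\dots,k$, with demand $\{\{r\},g_j\}$.

**Description of exIhlerA.** The piece for $g_j$ is $LWP(r,g_j)$. The algorithm chooses a root whose union is lightest.

**Description of FastAPP.** The pieces are the same. The algorithm chooses a root whose heaviest piece is lightest.

**Description of ImprovAPP.** For a root $r$, a queue holds one path for each $j=2,\dots,k$, initially $LWP(r,g_j)$. Until the queue is empty, a lightest path is removed and becomes a piece. After each removal, the entry of each remaining group $g$ is replaced by $LWP(v,g)$ whenever $v$ is a newly connected vertex and this path is lighter. The piece for $g_j$ is therefore no heavier than $LWP(r,g_j)$. The algorithm chooses a root whose union is lightest.

### 3.2 A $(k-h+1)$-approximation algorithm

**Description of PartialOPT.** The parameter is an integer $h\in[2,k]$. The first piece of a root $r$ has demand $\{\{r\},g_2,\dots,g_h\}$, and it is a lightest tree that meets this demand. It is computed in [11] by the exact algorithm DPBF [4], but the choice of exact solver plays no role here.

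The other $k-h$ pieces, if any, are the paths built by exIhlerA on the family $\{\{r\},g_{h+1},\dots,g_k\}$. That call selects a singleton $\{s\}$ of the family, so $s=r$ unless the family has another singleton. For each other member $g$, it builds $LWP(s,g)$, whose demand is $\{\{s\},g\}$. The MST at the end of the call can be ignored, because it preserves the vertex set, which is all that finishing uses.

PartialOPT finishes every $U_r$ and chooses a root whose finished union is lightest.

### 3.3 Two shared properties

Each piece above is a lightest tree that meets its demand, or, in ImprovAPP, is no heavier than such a tree. That is,

$$c_\lambda(P)\le c_\lambda(T)\quad\text{for every piece }P\text{ and every tree }T\text{ that meets }D(P).\tag{2}$$

By construction, each $U_r$ is connected, contains $r$ and meets $\Gamma$. The MST on its vertices is no heavier than a spanning tree of $U_r$, and deleting a leaf adds no weight. Hence:

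> **(F)** Finishing produces a feasible tree, and it adds neither vertices nor weight.

## 4 A COMMON APPROXIMATION GUARANTEE

We set $h=2$ for exIhlerA, FastAPP and ImprovAPP. In all four algorithms, each root then has exactly $m=k-h+1$ pieces.

**Example.** Let $\lambda=1$. Take a star with centre $r$ and leaves $v_2,v_3,v_4,z$, whose edges weigh $0,1,1$ and $1.1$, respectively. The groups are $\{r\},\{v_2,z\},\{v_3,z\},\{v_4,z\}$. With $h=3$, PartialOPT builds the pieces $v_2\,r\,v_3$ and $r\,v_4$, and pays $2$. The edge $(r,z)$ alone is feasible and costs $1.1$, but it is too expensive for either piece.

**Theorem 1 (Theorems 3–6 of [11]).** *Let $k\ge2$ and $\lambda\in[0,1]$. Consider exIhlerA, FastAPP or ImprovAPP with $h=2$, or PartialOPT with an integer $h\in[2,k]$. Let $m=k-h+1$. However ties are broken, the output $\Theta$ is feasible, and:*

*(i) on every instance of Problem 1 with $k$ groups, $c_\lambda(\Theta)\le m\cdot\mathrm{OPT}$;*

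*(ii) for every $\delta>0$, there is a star with $k$ ordered groups on which $c_\lambda(\Theta)=m$ and $\mathrm{OPT}\le1+\delta$.*

*Thus, $m$ is the sharp guarantee of the algorithm.*

**Proof.** (i) An optimal tree contains some root $r$, so it meets the demand of every piece of $r$. By (2), each of these $m$ pieces weighs at most $\mathrm{OPT}$, and so $c_\lambda(U_r)\le m\cdot\mathrm{OPT}$. FastAPP chooses a root whose $m$ pieces also weigh at most $\mathrm{OPT}$ each. The other algorithms choose a root whose union, or finished union, is no heavier than $U_r$. In both cases, (F) shows that $\Theta$ is feasible and weighs at most $m\cdot\mathrm{OPT}$.

(ii) Take a star with a centre $r$ of weight $0$ and leaves $v_2,\dots,v_k,z$. Let

$$g_1=\{r\},\qquad g_j=\{v_j,z\}\quad(2\le j\le k).$$

Give $v_j$ the *price* $0$ if $j<h$ and $1$ if $j\ge h$, and give $z$ the price $1+\delta$. Use the price of a leaf as both its vertex weight and the weight of its edge. By (1), a tree containing $r$ then weighs the sum of the prices of its other vertices, for every $\lambda$. The edge $(r,z)$ is feasible, so $\mathrm{OPT}\le1+\delta$. Since $\{r\}$ is the only singleton, the only root is $r$, and the demands are $\{g_1,\dots,g_h\}$ and $\{g_1,g_j\}$ for $j>h$. Each is met by a tree of weight $1$, namely the one on $r$ and the corresponding $v_j$'s. By (2), no piece contains the edge $(r,z)$, so the connected graph $U_r$ avoids $z$. By (F), $\Theta$ is a feasible tree that avoids $z$. The only such tree is the star minus $z$, and it weighs $m$. □

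## 5 RELATED WORK

**Earlier proofs of these guarantees.** The ratios $k-1$ and $k-h+1$ go back to Ihler [8] for edge-weighted graphs. Our account of that paper follows its abstract and the description in [11]. The four algorithms and their sharp guarantees are due to Sun et al. [11]. Bounding each merged path or tree by the optimum is the basis of their proofs [12]. It is also the familiar analysis of the shortest-path algorithm for directed Steiner trees (see [2]).

Part (i) keeps this idea but applies it to all pieces at once, with the whole optimal tree as the only competitor. It needs no representatives of $g_2,\dots,g_k$ in that tree and no paths between representatives. For PartialOPT, it needs no optimum of a subinstance, no earlier theorem, and no separate case $h=k$. The proof above takes the place of the arguments around displays (7)–(24) of [12].

**Earlier sharpness examples.** For $h=2$ and $\lambda=1$, our star is the one in [12, Section 5]. Making $h-2$ of its leaves free lets it serve for PartialOPT too, so the second graph [12, Section 8] is unnecessary. All groups in that graph have two vertices, and its analysis assumes that the first is selected as the smallest. If $h<k$ and another group is selected, then the vertex shared by $g_2,\dots,g_k$ becomes a root, and PartialOPT returns an optimal tree. Our star has a unique smallest group, and (2) excludes $z$ however the other ties are broken.

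**Algorithms with smaller ratios.** Sharpness concerns these four algorithms, and it is not a hardness result for Problem 1. For edge-weighted graphs, Garg et al. [6] obtained a polylogarithmic ratio. Recent preprints improve it: see Chen and Zhu [3], Hajiaghayi and Yun [7], who obtain $O(\log|V|\log k)$, and Belgi and Nutov [1], who obtain $O(\log^2k)$. Yang et al. [14] give a practical algorithm with a sublinear ratio. These results concern other algorithms, and we use none of them.

## 6 CONCLUSIONS AND FUTURE WORK

Inequality (2) accounts for both sides of the four sharp guarantees. It keeps every piece no heavier than the optimum. It also prevents a piece from paying slightly more for a vertex that would serve all the other demands. A design that aims at a smaller ratio has to recognise such sharing, and the star of Theorem 1 is a small first test for it.

## SUPPLEMENTAL MATERIALS

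**Road map.** Sections S1 and S2 prove Theorems 1 and 2 of [11], respectively. Neither is used above.

### S1 THE TRANSFORMATION

The following construction is due to Duin et al. [5] and was extended to vertex weights in [11]. Start from an instance of Problem 1, and let $M$ exceed the weight (1) of an MST of $G$. Scale the vertex weights by $1-\lambda$ and the edge weights by $\lambda$. For each group, add a *dummy* vertex of weight $0$, joined to every member of the group by an edge of weight $M$.

**Theorem 2.** *Let $S$ be a tree of least total vertex and edge weight that contains all $k$ dummies. Deleting the dummies from $S$ leaves an optimal solution to Problem 1.*

**Proof.** We condense the argument of [12]. An MST of $G$ is feasible, so $\mathrm{OPT}<M$. Attaching the dummies as leaves to an optimal solution shows that $S$ weighs at most $kM+\mathrm{OPT}<(k+1)M$. Hence $S$ has at most $k$ of the added edges. Each dummy needs one of its own, so every dummy is a leaf. Deleting these leaves gives a feasible tree of weight at most $\mathrm{OPT}$. □

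### S2 THE APPROXIMATION GUARANTEE OF LANCET

LANCET [11] extends the algorithm of [13]. It connects $k\ge2$ compulsory vertices, and weight now means the plain sum of nonnegative vertex and edge weights. It picks a compulsory vertex $r$ and queues, for every other compulsory vertex $t$, a lightest path from $t$ to $r$. It then merges lightest queued paths until all compulsory vertices are connected, and returns their union. The entry of $t$ is only ever replaced by a lighter path from $t$ to an already connected vertex.

**Theorem 3.** *LANCET has the sharp guarantee $k-1$, for every choice of $r$ and every tie-breaking rule.*

**Proof.** The output is a union of at most $k-1$ pieces. As in (2), the piece of $t$ is no heavier than any tree containing $r$ and $t$. An optimal tree is such a tree, which gives the guarantee.

For sharpness, we use a variant of the wheel in [12]. Take a complete graph on the compulsory vertices, with vertex weights $0$ and edge weights $1$. Join all of them by edges of weight $0$ to a new vertex $z$ of weight $1+\delta$, where $\delta>0$. The optimum is at most $1+\delta$. Comparison with the edge $(r,t)$ shows that each piece weighs at most $1$, and so avoids $z$. The output therefore contains at least $k-1$ edges of weight $1$. □
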